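# Logit Markov Process with Partially Observed Aggregate Data; Exact Identification of Undetected Infections and of Regional Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observed epidemic models are usually shown to be identifiable generically, which does not settle the question at any given parameter value. We remove this qualification for two discrete time logit models of Gourieroux and Jasiak. The first has five states, and we assume positive contagion and progression rates, excess mortality of the infected and an unknown initial distribution. The curves of detected cases and of deaths then determine all parameters and hidden counts, unless the share of infections detected at onset is eventually constant. In that case we list the possible eventual paths of the undetected. The second is a regional SI model, with no initial infection, nonnegative contagion and a maximal daily infection probability below $e^2/(1+e^2)\approx0.88$. The national curve then determines the number of regions, their sizes and the contagion matrix, up to merging regions that evolve identically. The bound is sharp.

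**Keywords:** Markov Process, Partial Observability, Global Identification, Rank Condition, Equitable Partition, Ax–Schanuel Theorem.

## 1 Introduction

This paper asks at which parameter values hidden infections can be recovered from aggregate counts. Gourieroux, Jasiak (2020), henceforth GJ, estimate the number of undetected infections from detected cases and deaths. They argue that a triangular transition matrix and logistic contagion give identification outside a negligible set, which they do not describe for their five-state model. This set matters, because calibrations and null hypotheses typically lie in negligible sets.

There are two main results. Under the sign restrictions of Assumption A2, the five-state model is globally identified, and satisfies the rank condition, whenever the share of new infections detected at onset is not eventually constant. Otherwise, the eventual path of the undetected can be changed only by a rescaling and by an exchange of two exit rates. The calibration simulated by GJ is exceptional: with an unknown initial distribution, it determines the number of undetected only up to a factor of about 8.6.

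The second result concerns the regional SI model of GJ's Example 3. Under Assumption A3, two systems with any numbers of regions have the same national curve if and only if they have a common exact aggregation.

Identification of epidemic models is mostly checked one model at a time, for generic parameters [see Massonis et al. (2020), Dankwa et al. (2022), and Baek et al. (2020) for an exact result on the basic SIR model]. Under-reporting is known to be confounded with transmission and prior immunity [Bergström et al. (2025), Pant et al. (2026)]. Our rescaling is of this type, and our exchange of rates is the "flip-flop" of pharmacokinetics. The contribution is to prove that nothing else can happen.

Contact networks have been reconstructed from the curves of all nodes, with symmetries as an obstacle [Beaufort et al. (2021)]. Unlabelled infection times need not determine the graph of a stochastic SI process [Lalovic, Kiss (2026)]. The closest positive results concern neural networks, and use either all inputs [Albertini, Sontag (1993)] or non-exceptional weights [Amir et al. (2023), Bravo et al. (2024)]. Here there is one trajectory and no input. Our tool is the theorem of Ax (1971) [see Marcotte, Bruna (2026) for its use in an interpolation problem for softmax networks].

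Section 2 presents the models. Section 3 proves a linear independence theorem for logit dynamics. Section 4 derives the identification results, and Section 5 applies them to the numerical values of GJ. Section 6 concludes. A technical lemma and two counterexamples are in the Appendices.

## 2 Latent Model and Observations

### 2.1 Latent Model

There are $J$ states, whose probabilities satisfy
$$p(t+1)=P[p(t);\theta]'p(t),\qquad t=0,1,\dots \tag{2.1}$$

**Assumption A1:** Matrix $P$ is upper triangular with a positive diagonal. Some states $i$, called susceptible, cannot be entered and have $p_i(0)>0$. An individual in such a state survives with constant probability $\gamma_i\in(0,1]$. A survivor stays, or follows one of finitely many infection routes (at least one), according to a multinomial logit with indices affine in $p(t)$. The other rows are constant.

The susceptible probabilities decay exponentially. By triangularity so do those of all non-absorbing states, and $p(t)$ converges exponentially to a limit $p(\infty)$. The variable rows have no mass at the limit. Hence the Jacobian of (2.1) there is $P[p(\infty);\theta]'$, whose eigenvalues are positive.

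The total mass plays no role in Section 3. We can therefore apply that section to two models placed side by side, and we always do so when comparing them.

### 2.2 Observations

A *structure* is a pair $(\theta,p(0))$. As in GJ, identification refers to the large population limit of the observed frequencies. Two structures are *equivalent* if these limits coincide at all dates. Finite horizons are treated in Section 4.4.

**Example 1 (GJ, Section 5.1):** The states are susceptible (1), infected undetected (2), infected detected (3), recovered (4) and deceased (5). We observe $p_3$ and $p_5$. Let $\tau f(t)=f(t+1)$, $\gamma=1-p_{15}$, and, for $l=1,2$,
$$\kappa_l=e^{a_l},\qquad v_l=b_lp_2+c_lp_3,\qquad D=1+\kappa_1e^{v_1}+\kappa_2e^{v_2}.$$
With $x_1,x_2$ the flows of new undetected and detected infections, the model is
$$\tau p_1=\gamma p_1/D,\qquad x_l=\kappa_le^{v_l}\,\tau p_1, \tag{2.2}$$
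$$\tau p_2=p_{22}p_2+x_1,\qquad \tau p_3=h+x_2,\qquad h=p_{23}p_2+p_{33}p_3, \tag{2.3}$$
$$\tau p_4=p_{24}p_2+p_{34}p_3+p_{44}p_4. \tag{2.4}$$
It follows that $(\gamma-\tau)p_1=x_1+x_2$ and
$$(p_{44}-\tau)(1-p_5)=\sum_{j=1}^3(p_{j5}-p_{45})p_j. \tag{2.5}$$
The share detected at onset is $\phi_t=x_2(t)/[x_1(t)+x_2(t)]$.

**Assumption A2:** In Example 1, $p_1(0),p_{22},p_{23},p_{24},p_{33}$ are positive; $b_l,c_l\ge0$ and $b_l+c_l>0$; and $\min(p_{25},p_{35})>\max(p_{15},p_{45})$.

In particular, $p_{22}$ and $p_{33}$ are smaller than both $\gamma$ and $p_{44}$.

**Example 2 (GJ, Example 3, with $n$ regions and logit contagion):** Region $i$ has population share $w_i>0$. Its susceptible fraction satisfies
$$\sigma_i(t+1)=\frac{\sigma_i(t)}{1+e^{\ell_i(t)}},\qquad \ell_i=a_i+\sum_j\beta_{ij}(1-\sigma_j).$$
We observe only $\sum_iw_i\sigma_i$. All of $n,w,a,\beta$ are unknown.

**Assumption A3:** In Example 2, $\sigma_i(0)=1$, $\beta_{ij}\ge0$ and $\alpha_i:=a_i+\sum_j\beta_{ij}<2$.

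## 3 Independence of the Propagation Terms

### 3.1 Expansions

Let $\mathcal K$ be the field of formal sums $\sum_\omega q_\omega(t)e^{-\omega t}$, where the $q_\omega$ are real rational functions and only finitely many real exponents $\omega$ lie below any bound. The operators $d/dt$ and $\tau$ act term by term. Only real constants satisfy $df/dt=0$, or $\tau f=f$.

Let $\mathfrak m$ be the space of sums with polynomial coefficients and positive exponents. For $v\in\mathfrak m$, the power series defines $e^v$. We order $\mathfrak m$ by the sign of the leading coefficient of the polynomial with the smallest exponent.

The operators $\tau$ and $1-\tau$ multiply the leading coefficient of $q_\omega$ by $e^{-\omega}$ and $1-e^{-\omega}$. Both are therefore increasing linear bijections of $\mathfrak m$, and $0<\tau v<v$ when $v>0$.

The finite sums in $\mathbb R+\mathfrak m$ form a space $\mathcal E$. They are exactly the elements annihilated by a nonzero polynomial in $\tau$, and every such polynomial maps $\mathbb R+\mathfrak m$ onto itself. Hence $(\mathbb R+\mathfrak m)/\mathcal E$ is a vector space over the field $\mathbb R(\tau)$ of rational filters. We write $\equiv$ for equality modulo $\mathcal E$.

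**Lemma 1:** Let $y(t+1)=F(y(t))$ converge exponentially. Suppose that $F$ is real analytic near the limit, and that its Jacobian there has only real positive eigenvalues. For every $g$ analytic near the limit, $g(y(t))$ has a unique asymptotic expansion in $\mathbb R+\mathfrak m$. Expansions respect sums, products, exponentials and $\tau$. The expansion is zero only if $g(y(t))=0$ for all large $t$.

The proof is in Appendix 1. In the proofs below, a trajectory written without a date stands for its expansion.

### 3.2 Exponentials

We use the following result [Ax (1971), Theorem 3]. In a differential field of characteristic zero with constants $C$, let $z_i\neq0$ and $z_i'/z_i=y_i'$ for $i=1,\dots,r$, with $r\ge1$. If the $y_i$ are linearly independent over $\mathbb Q$ modulo $C$, then $C(y_1,\dots,y_r,z_1,\dots,z_r)$ has transcendence degree at least $r+1$ over $C$.

Let $V\subset\mathfrak m$ be the real span of all the $\tau^m[p_j-p_j(\infty)]$, $m\in\mathbb Z$.

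**Proposition 1:** Under Assumption A1, the $e^v$, $v\in V$, are linearly independent over $\mathbb R$.

**Proof:** We use a predimension argument in the manner of Hrushovski (1993) and Zilber (2005). For a finite dimensional $\mathbb Q$-subspace $U\subset V$, let
$$E(U)=\mathbb R(e^v:v\in U),\qquad d(U)=\dim_{\mathbb Q}U-\operatorname{trdeg}_{\mathbb R}E(U).$$
Adding a vector raises the transcendence degree by at most one. So $d$ is nonnegative and nondecreasing. Moreover $d(\tau U)=d(U)$, and submodularity of the transcendence degree gives
$$d(U+U')+d(U\cap U')\ge d(U)+d(U'). \tag{3.1}$$

i) *The function $d$ is bounded.* The elements of $U$ involve only shifts $|m|\le M$, for some $M$. Enlarge $U$ to $U'$ by adding these shifts of all the logit indices, centred at their limits. By (2.1), the field generated by $E(U')$ and the $J$ components of $\tau^{-M}p$ contains $\tau^mp$ for $|m|\le M$. It thus contains $U'$. Ax's theorem gives $d(U)\le d(U')\le J$.

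ii) *Some maximizer is invariant.* Take a maximizer $U$ of $d$ with the smallest dimension. By (3.1), $U\cap\tau U$ is also a maximizer, so $\tau U=U$. The Cayley–Hamilton theorem gives $U\subset\mathcal E$.

iii) *The maximum is zero.* If $U\ne0$, let $u_1,\dots,u_r$ be a basis. Let $\omega_1,\dots,\omega_k$ be a basis of the additive group generated by their finitely many exponents. The $u_i$ belong to $\mathbb R(t,e^{-\omega_1t},\dots,e^{-\omega_kt})$. Ax's theorem for $u_1,\dots,u_r,-\omega_1t,\dots,-\omega_kt$ yields
$$r+k+1\le 1+k+\operatorname{trdeg}E(U).$$

Hence $d$ vanishes identically. Any finite set of distinct $e^v$ is then a set of distinct Laurent monomials in algebraically independent elements. Q.E.D.

### 3.3 Degrees

By Proposition 1, a nonzero finite sum $\sum c_ve^v$ has a largest exponent, its *degree*, and a smallest one, its *valuation*. The corresponding $c_v$ are its *top* and *bottom* coefficients. In a product, these exponents add and these coefficients multiply. The four notions therefore extend to the nonzero elements of $L=\mathbb R(e^v:v\in V)$.

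Call a nonzero $Z\in\mathcal K$ *hypergeometric* if $Z/\tau Z\in L$, and set
$$\deg Z=(1-\tau)^{-1}\deg(Z/\tau Z),\qquad \operatorname{val}Z=(1-\tau)^{-1}\operatorname{val}(Z/\tau Z).$$
These definitions extend those on $L$, are additive on products and commute with $\tau$. Two hypergeometric elements are *similar* if their ratio is in $L$. We need three rules.

**R1.** If $Z,Z'$ are similar, then $Z/\tau Z$ and $Z'/\tau Z'$ have the same top coefficient and the same bottom coefficient. Indeed, $\tau$ preserves these coefficients on $L$.

**R2.** If one term in a sum of similar elements has a strictly largest degree, the sum is nonzero and has that degree. The same holds for a strictly smallest valuation. This follows by dividing by one term and clearing denominators.

**R3.** A vanishing sum of hypergeometric elements vanishes within each similarity class [the argument is classical, see Petkovšek et al. (1996)]. Otherwise, take a shortest relation $\sum Z_j=0$ among pairwise dissimilar elements. Then $\sum_{j>1}(\tau Z_j/Z_j-\tau Z_1/Z_1)Z_j=0$ is shorter, so its coefficients vanish. Thus $Z_2/Z_1$ is constant, a contradiction.

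**Proposition 2:** Under Assumption A1, let $Z_j/\tau Z_j=\rho_j+\kappa_je^{v_j}$, with $\rho_j,\kappa_j>0$ and $v_j\in V$. If no two $Z_j$ are proportional, they are linearly independent over $\mathbb R$.

**Proof:** By R3 it suffices to exclude a relation, with nonzero coefficients, among at least two similar $Z_j$. If two $v_j$ were equal, R1 would make the two ratios $Z_j/\tau Z_j$ equal, and the two elements proportional. So the $v_j$ are distinct, and one of them is nonzero. Now
$$\deg Z_j=(1-\tau)^{-1}\max(v_j,0),\qquad \operatorname{val}Z_j=(1-\tau)^{-1}\min(v_j,0).$$
Some term thus has a strictly largest degree or a strictly smallest valuation, contradicting R2. Q.E.D.

## 4 Identification Conditions

### 4.1 Global Identification in the Five-State Model

Let $\phi=\kappa_2/(\kappa_1+\kappa_2)$ be the limit of $\phi_t$, and set
$$\Delta=(1-\phi)p_{23}+\phi(p_{33}-p_{22}).$$

**Proposition 3:** Consider two equivalent structures satisfying Assumption A2, the second marked with a tilde.

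i) If $\phi_t$ is not eventually constant, the two structures are equal.

ii) If $\phi_t$ is eventually constant, then $\tilde p_{15}=p_{15}$. There is $\lambda>\phi$ such that, at all large dates, $\tilde p_1=\lambda p_1$ and either
$$\text{(a)}\quad\tilde p_2=\frac{\lambda-\phi}{1-\phi}\,p_2,\qquad\text{or}\qquad\text{(b)}\quad\tilde p_2=\frac{\lambda-\phi}{\Delta}\,[p_{23}p_2+(p_{33}-p_{22})p_3].$$
Alternative (b) requires $\Delta>0$. If $\Delta\ne0$, these identities hold at all dates. If $p_{15}\ne p_{45}$, then $\lambda=1$.

iii) The share is constant if $(b_1,c_1)=(b_2,c_2)$. Otherwise it can be eventually constant only if $\Delta=0$ and $\kappa_1(b_1-b_2)+\kappa_2(c_1-c_2)=0$.

**Proof:** *Step 1: an observable vector space.* Let $\mathcal M$ be the $\mathbb R(\tau)$-span of $x_1,x_2$ modulo $\mathcal E$. By (2.2)–(2.5), it is also the span of $p_2,p_3$, and it contains all the $p_j$. Modulo the span of $p_3$, equation (2.5) gives
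$$(\gamma-\tau)(p_{44}-\tau)(1-p_5)\equiv\big[(p_{15}-p_{45})(\tau-p_{22}-p_{23})+(p_{25}-p_{45})(\gamma-\tau)\big]p_2 .$$
The coefficient of $\tau$ in the bracket is $p_{15}-p_{25}\ne0$. So $p_3,p_5$ span $\mathcal M$, and $\tilde{\mathcal M}=\mathcal M$.

By Lemma 1, $v_1,v_2>0$, and $\phi_t$ is eventually constant if and only if $v_1=v_2$. Let $v_+\ge v_-$ be these two elements in order, and $u=\deg p_1=(1-\tau)^{-1}v_+$. Since $\operatorname{val}p_1=0$,
$$\operatorname{val}x_l=v_l,\qquad \deg x_l=v_l+\tau u\in(\tau u,u],\qquad(1-\tau)\deg x_l=v_l+\tau(v_+-v_l). \tag{4.1}$$
The intervals $(\tau^{m+1}u,\tau^mu]$ are disjoint. If $v_1\ne v_2$, all the $\tau^mx_l$ have distinct degrees, and $\dim\mathcal M=2$ by R2. If $v_1=v_2$, the flows are proportional and $\dim\mathcal M=1$. Both structures are therefore in the same case.

We shall use the following fact.

(C) *If $Z\in\mathbb R+\mathfrak m$ is hypergeometric, has its class in $\mathcal M$, and $\deg Z\ne0$, then $Z$ is similar to $p_1$ and $\deg Z=\tau^m\deg x_l$ for some $m,l$.*

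Indeed, clearing denominators and annihilating a finite sum gives an exact polynomial relation $Q(\tau)Z=Q_1(\tau)x_1+Q_2(\tau)x_2$. Here $Q\neq0$, and we take $Q_2=0$ in dimension one. On each side the terms are similar and have distinct degrees, so R2 applies.

*Step 2: for some $\lambda>0$ and $m\in\mathbb Z$,*
$$\tilde\gamma=\gamma,\qquad \tilde D=\tau^mD,\qquad \tilde p_1=\lambda\tau^mp_1. \tag{4.2}$$
In dimension one, (C) shows that $\tilde p_1$ is similar to $\tau^mp_1$, with $\tilde u=\tau^mu$. Hence $\tilde v_+=\tau^mv_+$. Rule R1 gives $\tilde D/\tilde\gamma=\tau^mD/\gamma$, and (4.2) follows.

Let $H=\mathbb Rp_2+\mathbb Rp_3$. In dimension two, the sum $\bigoplus_m\tau^mH$ is direct, so the valuations $\tau^mv_l$ are distinct. The proof of (C), applied to valuations and $Z=\tilde x_l$, shows that each $\tilde v_l$ is a shift of $v_1$ or $v_2$. In particular it lies in a single summand.

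By (C) and (4.1), $\tilde v_+=(1-\tau)\tilde u=\tau^m[v_l+\tau(v_+-v_l)]$ for some $m,l$. This lies in a single summand only if $v_l=v_+$. Thus $\tilde u=\tau^mu$. The only degree allowed by (C) in the open interval $(\tau\tilde u,\tilde u)$ is $\tau^m(v_-+\tau u)$, so $\tilde v_-=\tau^mv_-$.

Put $R=\tau^{-m}\tilde p_1/(\lambda p_1)\in L$, with $\lambda$ chosen to make the top coefficient 1. Its degree is 0. By R1, the trinomials $\tau^{-m}\tilde D/\tilde\gamma$ and $D/\gamma$ can differ only in their middle coefficient. Hence, for some real $c$,
$$R/\tau R-1=c\,e^{v_-}/D.$$
Suppose that $R\neq1$, and write $\deg(R-1)=-\delta<0$. The left side is $[(R-1)-\tau(R-1)]/\tau R$, of degree $-\tau\delta$. So $\tau\delta=v_+-v_-$. The element $Z=(R-1)p_1$ has its class in $\mathcal M$, and
$$(1-\tau)\deg Z=(1-\tau)(u-\delta)=(2v_+-v_-)-\tau^{-1}(v_+-v_-).$$
This has a negative component in $\tau^{-1}H$, whereas (C) and (4.1) allow only nonnegative components. Therefore $R=1$, which gives (4.2).

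*Step 3: dimension two.* By (4.2) and Proposition 1, $(\tilde x_1,\tilde x_2)$ is $\lambda\tau^m(x_1,x_2)$ or $\lambda\tau^m(x_2,x_1)$. Compare the two versions of
$$p_3\equiv\frac{p_{23}}{(\tau-p_{22})(\tau-p_{33})}\,x_1+\frac1{\tau-p_{33}}\,x_2.$$
The first filter has two nonzero poles, counted with multiplicity, and the second has one. So the flows are not exchanged. Equating the filters gives $m=0$, $\lambda=1$ and the same $p_{22},p_{23},p_{33}$.

Then (2.3) gives $\tilde p_2=p_2$, and the unit mass gives $\tilde p_4=p_4$. Also $\tilde\kappa_l=\kappa_l$ and $\tilde v_l=v_l$. By (2.4) and $p_{24}>0$, the elements $p_2,p_3,p_4$ are linearly independent over $\mathbb R$. This identifies $b_l,c_l$ and the coefficients of (2.4). The row sums complete the equality $\tilde\theta=\theta$.

*Step 4: dimension one.* Let $x=x_1+x_2$. Then $x_2=\phi x$, $\tilde x=\lambda\tau^mx$ and $p_j\equiv G_j(\tau)x$, where
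$$G_1=\frac1{\gamma-\tau},\quad G_2=\frac{1-\phi}{\tau-p_{22}},\quad G_3=\frac{G_2}{1-\phi}\Big(\phi+\frac{\Delta}{\tau-p_{33}}\Big),\quad G_4=\frac{p_{24}G_2+p_{34}G_3}{\tau-p_{44}}.$$
The equality $v_1=v_2$ implies $(b_1-b_2)G_2+(c_1-c_2)G_3=0$, which proves iii).

The behaviour at infinity of $G_3=\lambda\tau^m\tilde G_3$ gives $m=0$ and $\lambda\tilde\phi=\phi$. Thus $\lambda>\phi$, $\tilde x_2=x_2$ and $\tilde h=h$. It follows that $\tilde p_2=\mu p_2+\nu p_3$ with $\mu>0$, where we take $\nu=0$ if $p_2,p_3$ are proportional.

Substitute this into $(\tau-\tilde p_{22})\tilde p_2=(\lambda-\phi)x$. Since $G_2,G_3$ vanish at infinity, $x\notin H$, and we obtain
$$\mu(1-\phi)+\nu\phi=\lambda-\phi,\qquad[\mu(p_{22}-\tilde p_{22})+\nu p_{23}]\,p_2+\nu(p_{33}-\tilde p_{22})\,p_3=0.$$
If $\nu=0$, we get (a) and $\tilde p_{22}=p_{22}$. Otherwise $\tilde p_{22}=p_{33}$ and $\nu p_{23}=\mu(p_{33}-p_{22})$. Then $\mu\Delta=(\lambda-\phi)p_{23}>0$, which is (b).

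Suppose that $p_{15}\ne p_{45}$. The filter $G_1$ has a pole at $\gamma$, unlike $G_2,G_3$. Since $G_2,G_3$ are positive at $p_{44}$, the filter $G_4$ has a pole there, unlike the other three. So $p_1\notin H$ and $p_4\notin H+\mathbb Rp_1$. Subtract the two versions of (2.5), with $1-p_5=p_1+\dots+p_4$. The coefficient of $p_4$ gives $\tilde p_{44}=p_{44}$. That of $p_1$ gives $(p_{15}-p_{45})(1-\lambda)=0$.

*Step 5: return to the initial date.* By Lemma 1, the identities obtained hold at all large dates. Suppose that the dimension is two, or that $\Delta\ne0$. Then $h$ and $p_3$ are linearly independent. Hence $v_1,v_2,D$ are the same functions of $(h,p_3)$ in both structures. Moreover $\lambda\tilde\kappa_2=\kappa_2$.

If $\tilde p_1(t+1)=\lambda p_1(t+1)$, both $h(t)$ and $\tilde h(t)$ solve
$$h+\kappa_2\,p_1(t+1)\exp v_2(h,p_3(t))=p_3(t+1). \tag{4.3}$$
The left side has derivative at least 1 in $h$, since $b_2/p_{23}\geq0$. So $\tilde h(t)=h(t)$, and (2.2) gives $\tilde p_1(t)=\lambda p_1(t)$. Backward induction completes i) and ii). Q.E.D.

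*Remark 1:* Both ambiguities occur. Let $(b_1,c_1)=(b_2,c_2)$, and take $\lambda$ and $\tilde p_2=\mu p_2+\nu p_3$ as in ii). Keep $p_{15}$, $p_{45}$ and $\kappa_1+\kappa_2$, set $\tilde\kappa_2=\kappa_2/\lambda$, and take $\tilde p_{22}$ from Step 4. Substituting $p_2=(\tilde p_2-\nu p_3)/\mu$ into $v_l$, $h$ and (2.5), and using the row sums, defines the other parameters. With $\tilde p_4$ given by the unit mass, (2.2)–(2.5) hold.

The result is an equivalent structure whenever its probabilities are nonnegative and it satisfies A2. This is so for (a) when $p_{15}=p_{45}$ and $\lambda$ is slightly below 1. By continuity it is so for (b), with $\lambda=1$, near any interior structure with $p_{22}=p_{33}$.

### 4.2 Rank Condition in the Five-State Model

Global identification does not by itself give the usual rate of convergence, which requires an injective differential.

**Proposition 4:** Under Assumption A2, if $\phi_t$ is not eventually constant, the differential of $(\theta,p(0))\mapsto(p_3(t),p_5(t))_{t\le T}$ is injective for $T$ large enough.

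**Proof:** The kernels decrease with $T$. It suffices to consider a direction, denoted by a dot, with $\dot p_3=\dot p_5=0$ at all dates.

The block $(p_1,p_2,p_3)$ is autonomous, and its Jacobian at 0 has eigenvalues in $(0,1)$. Its derivative therefore decays exponentially too. Lemma 1 applies to the block together with its derivative.

Let $U=\mathbb Qv_1+\mathbb Qv_2$ and $F_0=\mathbb R(p_j,\dot p_j:j\le3)$. Let $F_{k+1}$ be generated by $F_k$ and $E(\tau^kU)$. The recursions give $\tau^kF_0\subset F_k$. Each extension adds at most $\dim U$ to the transcendence degree, which starts at no more than 6.

Since $\bigoplus\tau^mH$ is direct, Proposition 1 gives $\operatorname{trdeg}F_k\ge k\dim U$. So some extension adds exactly $\dim U$. Shifting back, the $e^v$, $v\in U$, are linearly independent over $F_0$.

Write $z_l=\kappa_le^{v_l}$. The elements $\xi_l=\dot z_l/z_l$, $\eta=\dot\gamma/\gamma+\dot p_1/p_1$ and $\dot h$ belong to $F_0$. Differentiating $\tau p_3=h+\gamma p_1z_2/D$ gives
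$$\gamma p_1z_2\,[(\eta+\xi_2)D-\xi_1z_1-\xi_2z_2]=-\dot h\,D^2.$$
All exponents on the left are positive, so the coefficient of $e^0$ gives $\dot h=0$. The bracket then vanishes. As $0,v_1,v_2$ are distinct, $\xi_1=\xi_2=\eta=0$. By (2.2), $\dot p_1=0$, $\dot\gamma=0$ and $\dot x_1=0$.

From $\dot h=0$ we get $\dot p_2\in H$. Then (2.3) gives $\tau\dot p_2\in H\cap\tau H=0$. Thus all $\dot p_j$ vanish. The independence of $1,p_2,p_3$, and that of $p_2,p_3,p_4$, now give $\dot\theta=0$. Finally $\dot p(t)=0$ for large $t$, and differentiating (4.3) and (2.2) carries this back to $t=0$. Q.E.D.

### 4.3 Global Identification in the Regional Model

A partition of the regions is *equitable* if $a_i$, and $\sum_{j\in C}\beta_{ij}$ for every cell $C$, depend only on the cell of $i$. These common values, with the weights $w(C)=\sum_{i\in C}w_i$, define a *quotient* system whose regions are the cells.

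**Proposition 5:** Two systems satisfying Assumption A3 have the same national curve if and only if they have a common quotient. In particular, if neither has an equitable partition other than into singletons, they are equivalent only if they are equal up to relabelling.

**Proof:** By induction on $t$, each region has the same curve $\sigma_i$ as its cell in a quotient. This proves sufficiency.

Conversely, place the two systems side by side. Group the regions into cells according to proportionality of their expansions. Write $\sigma_j=c_j\sigma_C$ for $j\in C$, where $\sigma_C$ is the expansion of one member and $c_j>0$. By Proposition 2, the $\sigma_C$ are linearly independent.

Two regions $i,i'$ in the same cell have $\ell_i=\ell_{i'}$. Therefore
$$\alpha_i=\alpha_{i'},\qquad \sum_{j\in C}\beta_{ij}c_j=\sum_{j\in C}\beta_{i'j}c_j\quad\text{for every }C. \tag{4.4}$$
Let $X$ be the set of positive vectors $\sigma$ for which $\sigma_j/c_j$ is constant on each cell. By Lemma 1, $\sigma(t)\in X$ for large $t$.

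Suppose that $\sigma(t+1)\in X$. The vector $\log\sigma(t)$ is a fixed point of
$$\Psi_i(y)=\log\sigma_i(t+1)+\log\Big[1+\exp\Big(\alpha_i-\sum_j\beta_{ij}e^{y_j}\Big)\Big].$$
With $r=\sum_j\beta_{ij}e^{y_j}\geq0$, row $i$ of the Jacobian has absolute sum $r/(1+e^{r-\alpha_i})$. This is below 1, because $e^{r-\alpha_i}>e^{r-2}\ge r-1$, and it tends to 0 at infinity. So $\Psi$ is a contraction in the sup norm. By (4.4) it preserves the closed affine set $\log X$. Its fixed point lies in that set, so $\sigma(t)\in X$.

Hence $\sigma(0)=(1,\dots,1)\in X$, and all $c_j$ equal 1. Equation (4.4) now says that the partition is equitable. Equality of the national curves reads $\sum_C[w(C)-\tilde w(C)]\sigma_C=0$, so $w(C)=\tilde w(C)$. Every cell thus meets both systems, and the two quotients coincide. Q.E.D.

*Remark 2:* GJ draw attention to the case where the aggregate has a dynamics of its own. Under A3, the national curve follows a one-region logit model exactly when all regions share $a_i$ and $\sum_j\beta_{ij}$. This is the least informative case, since only these two numbers can then be recovered.

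*Remark 3:* Take two graphs on $n$ vertices, with $w_i=1/n$, $a_i=a$, and $\beta$ equal to $b>0$ times the adjacency matrix. For every $(a,b)$ allowed by A3, their curves coincide exactly when the graphs are fractionally isomorphic [see Ramana et al. (1994) for the characterization by equitable partitions].

Appendix 2 shows that the constant 2 in A3 cannot be increased, and that Proposition 5 is false when the logit is replaced by a linear infection probability.

### 4.4 Finite Number of Dates

**Proposition 6:** For every compact set of structures in either example, with a bounded number of regions, there is $T$ such that equality of the observations up to date $T$ implies equivalence.

**Proof:** For given dimensions, the differences between the observations of two structures are real analytic functions of the pair, defined on a whole Euclidean space. The ring of germs of real analytic functions along a closed ball is Noetherian [Frisch (1967)]. Finitely many of these differences therefore generate all the others. Q.E.D.

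Consider now $N$ independent individuals and a compact set of structures satisfying A2. Suppose that the true structure is interior and that $\phi_t$ is not eventually constant. For $T$ fixed and large, Propositions 3, 4 and 6 give the identification and rank conditions of minimum distance estimation [Newey, McFadden (1994)]. The least squares fit of $p_3,p_5$ to the observed frequencies is then $\sqrt N$-consistent and asymptotically normal.

## 5 An Illustration

### 5.1 The Calibrated Model

The simulations of GJ (Section 5.2) use $p(0)=(1,0,0,0,0)$, $\kappa_1=3\kappa_2$, $b_1=b_2=c_1=c_2>0$, and
$$p_{15}=p_{45}=3\cdot10^{-5},\quad p_{23}=10^{-6},\quad p_{24}=p_{34}=0.03,\quad p_{25}=0.004,\quad p_{35}=0.013.$$
Here $\phi_t=1/4$ and $\Delta<0$. By Proposition 3, every equivalent structure satisfying A2 has $\tilde p_1=\lambda p_1$ and $\tilde p_2=\mu p_2$ at all dates, with $\mu=(4\lambda-1)/3$. Since $p_1(0)=1$, we have $\mu\le1$.

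If $\lambda\ne1$, exchanging the two structures in Proposition 3 gives $\tilde p_{45}=\tilde p_{15}=p_{45}$. Equations (2.3) and (2.5) then force
$$\tilde p_{22}=p_{22},\qquad\tilde p_{23}=\frac{p_{23}}\mu,\qquad \tilde p_{25}-p_{45}=\frac{p_{25}-p_{45}}\mu.$$
Hence $\tilde p_{24}=0.033971-0.003971/\mu$, which must be positive. This is also the only further restriction in the construction of Remark 1. The identified set of undetected paths is therefore exactly
$$\{\mu\,p_2(\cdot):\ 3971/33971<\mu\le1\},$$
with lower bound about $0.117$.

The competing structures start with a fraction $1-\lambda$ of immune individuals. Outside knowledge that $p_4(0)=0$ would thus identify the path of the undetected.

### 5.2 The Estimated Model

The propagation coefficients estimated by GJ on French data give
$$b_1-b_2+e^{a_2-a_1}(c_1-c_2)\approx0.00336\ne0.$$
By Proposition 3, every structure satisfying A2 with these coefficients is globally identified. However, the log-odds of $\phi_t$ never depart from their limit by more than $0.0034$. In this sense the estimate is close to the exceptional set.

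## 6 Concluding Remarks

Under the stated restrictions, a varying share of detection at onset identifies the undetected, and any regional heterogeneity that cannot be aggregated exactly is visible in the national curve. These results give a precise form to GJ's observation that the logistic transformation helps identification.

Three questions remain open. i) The horizons in Propositions 4 and 6 are not explicit. ii) We do not bound the asymptotic variance, which may be large near the exceptional set. iii) Proposition 1 also covers regional versions of the five-state model, but we have not classified their equivalent structures.

## Appendix 1: Proof of Lemma 1

i) *Existence.* The expansion is of the classical Poincaré–Dulac type. Move the limit to 0, so that $y(t)=O(e^{-\varepsilon t})$. Say that a sequence is expanded to order $K$ if it is a finite sum of terms $q(t)e^{-\omega t}$, with $q$ polynomial, plus $O(e^{-Kt})$. The sequence $y$ is expanded to order $\varepsilon$.

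Suppose that it is expanded to order $K\geq\varepsilon$. Write $F(y)=By+G(y)$, with $G(y)=O(|y|^2)$. Replacing $y$ by its finite sum changes $G(y)$ by $O(e^{-(K+\varepsilon)t})$. By Taylor's formula, $G(y(t))$ is expanded to order $K+\varepsilon$.

Triangularize $B$ over $\mathbb R$. We successively solve scalar recursions $y_j(t+1)=\rho y_j(t)+f(t)+r(t)$, with $\rho>0$, $f$ a finite sum and $r=O(e^{-K't})$. The term $f$ and the homogeneous solution contribute finite sums. A particular solution for $r$ is
$$\sum_{k<t}\rho^{t-1-k}r(k)\quad\text{if }\rho\le e^{-K'},\qquad -\sum_{k\ge t}\rho^{t-1-k}r(k)\quad\text{otherwise}.$$
Both are $O(te^{-K't})$, so each coordinate loses an arbitrarily small amount of order. Thus $y$ is expanded to order $K+\varepsilon/2$, and by induction to all orders.

A nonzero finite sum is asymptotic to its leading term. Hence the expansion is unique and its exponents are positive. Taylor's formula gives the expansion of $g(y(t))$ and the compatibility with the operations.

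ii) *Zero expansions.* The analytic germs $g$ with zero expansion form an ideal in the Noetherian ring of convergent power series. Let $\mathbf g$ be a finite vector of generators.

The map $F$ is locally invertible, and $F^{-1}(y(t))=y(t-1)$ for large $t$. So the components of $\mathbf g\circ F^{-1}$ belong to the ideal. It follows that $|\mathbf g(y(t-1))|\le C|\mathbf g(y(t))|$ for all large $t$, with a fixed $C$. Since $\mathbf g(y(t))$ decays faster than every exponential,
$$|\mathbf g(y(t))|\le C^k|\mathbf g(y(t+k))|\to0\qquad(k\to\infty).$$
Every element of the ideal therefore vanishes on $y(t)$ for large $t$. Q.E.D.

## Appendix 2: Limits of Proposition 5

i) *The constant 2.* Fix $\alpha>2$. The function $r(1+e^{\alpha-r})$ has a negative derivative at $r=2$ and tends to infinity. So it takes equal values at some $0<r_1<r_2$.

Take two regions with $\beta_{11}=\beta_{22}=0$, $\beta_{12}=r_1$, $\beta_{21}=r_2$ and $a_i=\alpha-r_i$. Then $r_1\sigma_2(1)=r_2\sigma_1(1)$. This equality persists at later dates, and the common value satisfies
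$$y(t+1)=f(y(t)),\qquad f(y)=y/(1+e^{\alpha-y}).$$
Since $f(r_1)<y(1)<f(r_2)$, there is $r_0\in(r_1,r_2)$ with $f(r_0)=y(1)$. Choose positive weights with $w_1+w_2=1$ and $w_1/r_2+w_2/r_1=1/r_0$.

The national curve equals 1 at date 0 and $y(t)/r_0$ afterwards. This is the curve of a single region with $\beta=r_0$ and $a=\alpha-r_0$. All the $\alpha_i$ equal $\alpha$, but there is no common quotient, because $a_1\ne a_2$.

ii) *Linear contagion.* Let $\rho,b>0$ with $\rho+b<1$. Take two isolated regions of sizes $1/4$ and $3/4$, whose susceptible masses satisfy $\tau s_i=s_i(\rho+bs_i)$. Then $\tilde s_1=2s_1$ and $\tilde s_2=s_2-s_1$ satisfy
$$\tau\tilde s_1=\tilde s_1(\rho+b\tilde s_1/2),\qquad \tau\tilde s_2=\tilde s_2(\rho+b\tilde s_1+b\tilde s_2).$$
These are two regions of equal size, the first of which infects the second. Within each system the initial infection probabilities differ, so neither can be aggregated. The national curves are nevertheless identical.
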